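# Logarithmic Regret Without Incentive Compatibility: Budget Management Across GSP and Other Position Auctions

Claude

*Autonomous unpublished manuscript*

An advertiser who spreads one budget over several non-truthful position auctions must learn a best response on each platform. We determine how the cost of this learning depends on the payment rule when rivals bid i.i.d. and the advertiser's value densities are bounded above and below. Across generalized second price (GSP) and VCG platforms, we obtain $O(\log T)$ regret under a hard budget. The bound is uniform over all continuous bid distributions, including those whose best responses are discontinuous or not unique. More generally, if prices put weight $\theta$ on the advertiser's own bid, the regret is $O(\log T+(\theta T)^{1/3})$. This is tight for every mixture of multi-slot GSP and first price payments. Symmetry among the rivals is essential: two independent rivals with slightly different distributions force $\Omega(T^{1/3})$ regret in GSP.

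## 1 Introduction

Ad platforms sell ranked slots under a variety of payment rules, and a campaign usually runs on several of them. On a truthful platform, the advertiser only has to decide how far to scale down her values. Elsewhere she must also turn the scaled value into a bid, and the right bid depends on competition that she does not initially know.

Susan, Golrezaei and Schrijvers (2023) study this problem when the rivals on each platform bid i.i.d. and their bids are revealed after every round. Their algorithm pools the bids on each platform into one empirical distribution and best responds to it at a paced value. They give an $O(T^{3/4})$ regret bound under smoothness and uniqueness assumptions. Later work obtains $\tilde O(\sqrt T)$ regret for budgeted bidding in non-truthful single-item auctions (Wang et al. 2023, Aggarwal et al. 2024).

None of these bounds distinguishes one non-truthful format from another. The experiments of Susan et al. do suggest a difference. Regret is larger when GSP replaces a generalized first price (GFP) auction, which they attribute to the irregular best responses of GSP. This leads to our question:

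> Against i.i.d. rivals, does every departure from incentive compatibility make learning polynomially expensive? If not, which feature of the payment rule decides the cost?

For a family containing VCG, GSP and GFP, the deciding feature is the weight $\theta$ of the winner's own bid in her price. In particular, GSP is asymptotically much easier than GFP.

**Main Contributions.** *Offline setting: learning a best response at the parametric rate.* We show that the best response to $N$ pooled bids loses $O(1/N+\theta^{1/3}N^{-2/3})$ utility on average over values (Theorem 1). In GSP, raising a bid has an effect only when the bid passes a rival. The bid density therefore multiplies both the marginal allocation and the marginal payment, and it cancels from their ratio. The main work is to turn this local cancellation into a global bound when the utility has many peaks.

*Dynamic setting: logarithmic regret under a shared budget.* We give a pacing algorithm that never overspends and has $O(\log T+(\theta T)^{1/3})$ regret (Theorem 2). To our knowledge, this is the first logarithmic guarantee for GSP with continuous bids and an unknown bid distribution, with or without a budget.

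*Lower bounds: the roles of the own bid and of symmetry.* The term $(\theta T)^{1/3}$ is necessary for every format in the family, and the term $\log T$ is necessary for GSP (Theorem 3). Hence a format admits logarithmic regret if and only if $\theta=0$. Independence without symmetry does not suffice (Theorem 4).

## 2 Other Related Works

**Learning to bid with budgets.** Balseiro and Gur (2019) analyze adaptive pacing in second price auctions. Wang et al. (2023) treat first price auctions, and Aggarwal et al. (2024) also cover mixtures of first and second price payments. Golrezaei and Sahoo (2026) treat discriminatory auctions. These works do not impose our assumptions on the rivals. Without an assumption on the values, $\sqrt T$ regret is unavoidable in first price auctions (Han et al. 2020).

**Fast rates.** For first price auctions with a regular bid distribution, Achddou et al. (2021) obtain $T^{1/3+\epsilon}$ regret from local fluctuation bounds for the empirical distribution. Luo and Wan (2018) find a related cube-root rate for estimation. Kumar et al. (2024) obtain $O(\log T)$ regret in stochastic first price auctions with no budget and a fixed finite grid of bids. By Theorem 3, that rate cannot extend to continuous first price bids. We use two ideas from this line of work: localization, and the curvature that comes from a bounded value density.

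**GSP with incomplete information.** Gomes and Sweeney (2014) reduce the symmetric equilibrium condition of GSP to an integral equation. Shakhgildyan (2025) identifies values from the distribution function of bids. The cancellation of the density is implicit in such first-order conditions. Our contribution is its consequence for finite samples and irregular distributions.

**Re-solving.** Recomputing a dual price from the remaining budget is a known route to logarithmic regret when the reward and cost of each action are seen before acting (Lueker 1998, Li and Ye 2022, Ma et al. 2022, Bray 2025). Our budget control follows this method.

## 3 Model

**Notation.** Values and bids lie in $[0,1]$. We identify a nondecreasing function with its Stieltjes measure, so $x((b,b'])=x(b')-x(b)$. The letters $C$ and $c$ denote positive constants that may change between lines and depend only on the stated parameters.

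### 3.1 Offline Setting

**Auction rules.** A platform has $n$ rivals and $k\le n$ slots. The click-through rates are $1\ge\alpha_1>\dots>\alpha_k>0$, with $\alpha_i=0$ for $i>k$. The rivals' bids are i.i.d. from an atomless distribution $F$, and we sort them as $z_1\ge\dots\ge z_n$. A bid $b$ has rank $i=1+\#\{l:z_l>b\}$. If $i\le k$, the advertiser receives $\alpha_i$ clicks at the per-click price

$$\theta b+(1-\theta)\sum_{l=i}^k c_{il}z_l,\qquad \theta\in[0,1],\quad c_{il}\ge0,\quad \sum_{l=i}^k c_{il}=1 .$$

GFP has $\theta=1$. Formats with $\theta=0$ include GSP ($c_{ii}=1$), VCG ($c_{il}=(\alpha_l-\alpha_{l+1})/\alpha_i$) and uniform pricing ($c_{ik}=1$).

**Best responses.** Let $x(b)$ and $p(b)$ be the expected allocation and payment. For $w\in\mathbb R$, put

$$h(w,b)=wx(b)-p(b),\qquad u(w)=\max_b h(w,b),$$

and let $\sigma(w)$ be the smallest maximizer. The function $u$ is convex and nonnegative, with slopes in $[0,1]$. Comparing the optimality inequalities at two values shows that $\sigma$ and $P(w):=p(\sigma(w))$ are nondecreasing. Also $0\le P(w)\le w$ for $w\ge0$.

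**Learning from samples.** Let $\hat F$ be the empirical distribution of $N$ draws from $F$. Define $\hat x,\hat p,\hat h,\hat\sigma,\hat P$ as above, for $n$ i.i.d. rivals drawn from $\hat F$. They have the same monotonicity properties, and $\hat\sigma(w)$ is either $0$ or a sample point. The loss from bidding $\hat\sigma$ is

$$r(w)=u(w)-h(w,\hat\sigma(w)),\qquad R=\int_0^1 r(w)\,dw .$$

Write $\varepsilon=\|\hat F-F\|_\infty$. The DKW inequality (Massart 1990) states that $\Pr(\varepsilon>y)\le2e^{-2Ny^2}$. In particular, $\mathbb E\varepsilon^2\le1/N$ and $\mathbb E\varepsilon^4\le1/N^2$.

### 3.2 Online/Repeated Setting

There are $J$ platforms, each with a known format and an unknown distribution $F_j$. In round $t$, the advertiser sees her values $(v_{j,t})_j$, submits bids $(b_{j,t})_j$, and then observes the rivals' bids. Rounds are i.i.d., and her values are independent of the rivals' bids. Her value on platform $j$ has an unknown distribution $V_j$. Her total payment may never exceed $\rho T$, where $0<\rho\le J$.

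We use the benchmark of Susan et al. Given the realized values, $OPT$ is the largest value of $\sum_{t,j}h_j(v_{j,t},b_{j,t})$ subject to $\sum_{t,j}p_j(b_{j,t})\le\rho T$. The regret of a strategy is

$$\mathrm{Reg}(T)=\mathbb E\Big[OPT-\sum_{t,j}h_j(v_{j,t},b_{j,t})\Big].$$

## 4 Learning Best Responses in the Offline Setting

We split the marginal payment into a price for additional clicks and a surcharge on the clicks already won. The surcharge and its empirical version are the measures

$$d\nu=\theta x(b)\,db,\qquad d\hat\nu=\theta\hat x(b)\,db .$$

**Lemma 1.** *There is $L\ge1$, depending only on $n$ and $\alpha$, such that every $F$ has a continuous function $\psi$ with $|\psi(b)|\le Lb$ and the following properties.*

1. *$dp=\psi\,dx+d\nu$.*
2. *$d\hat p=\hat\psi\,d\hat x+d\hat\nu$, where $|\hat\psi-\psi|\le2L\varepsilon$ at every sample point.*
3. *The function $g=\psi+LF$ is nondecreasing.*

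*Proof.* Let $U_1\ge\dots\ge U_n$ be sorted independent uniform variables, and let $i(q)=1+\#\{l:U_l>q\}$. On the triangle $0\le s\le q\le1$, define the polynomials

$$X(q)=\mathbb E\alpha_{i(q)},\qquad \Phi(q,s)=\sum_{i\le l\le k}\alpha_ic_{il}\Pr\big(i(q)=i,\ U_l>s\big).$$

The quantile transform gives

$$x(b)=X(F(b)),\qquad p(b)=\theta b\,x(b)+(1-\theta)\int_0^b\Phi(F(b),F(y))\,dy, \tag{1}$$

and the same formulas hold for $\hat F$.

Let $\beta_i(q)=n\binom{n-1}{i-1}q^{n-i}(1-q)^{i-1}$ be the density of $U_i$, and let $m=n-k+1$. Then

$$A(q):=X'(q)=\sum_{i\le k}(\alpha_i-\alpha_{i+1})\beta_i(q)$$

is $q^{m-1}$ times a polynomial that is strictly positive on $[0,1]$.

For $i\le l\le k$, the polynomial $\Pr(i(q)=i)$ is divisible by $q^m$. The polynomial $\Pr(i(q)=i,\ U_l\le s)$ is divisible by $s^m$, because this event puts at least $m$ variables below $s$. Therefore

$$K(q,s):=\frac{\partial_q\Phi(q,s)}{A(q)}=K_1(q)+\frac{s^m}{q^{m-1}}K_2(q,s)$$

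with $K_1,K_2$ smooth on the closed triangle. The factor $s^m/q^{m-1}$ has bounded partial derivatives there. So we can choose $L\ge1$, uniformly in the weights $c_{il}$, such that $|K|\le L$ and $K$ is $L$-Lipschitz in the $\ell_1$ distance. Since $\Phi\ge0$ and $\Phi(s,s)=0$, we also have $K(s,s)\ge0$. Set

$$\psi(b)=\theta b+(1-\theta)\int_0^bK(F(b),F(y))\,dy. \tag{2}$$

We have $\Phi(F(b),F(y))=\int_{(y,b]}K(F(z),F(y))\,dx(z)$. Substituting this in (1) and applying Fubini's theorem proves part 1.

For $\hat F$, the same computation replaces $K(F(z),F(y))$ by the $A$-weighted average of $K(q,\hat F(y))$ over $q\in[\hat F(z-),\hat F(z)]$. Both arguments move by at most $\varepsilon$, which proves part 2.

Finally, let $b<b'$ and $\Delta=F(b')-F(b)$. In passing from $b$ to $b'$, the integrand of (2) drops by at most $L\Delta$ on $[0,b]$. On $[b,b']$ it is at least $K(F(y),F(y))-L\Delta\ge-L\Delta$. Thus $\psi(b')-\psi(b)\ge-L\Delta$. ∎

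For example, GSP with $n=2$ and $\alpha=(1,\frac12)$ has marginal price per click $b+\int_0^bF$, which involves no density. In general $\psi$ is not monotone, and the best response can jump. The next theorem, proved in Appendix A.1, shows that these jumps do not affect the rate.

**Theorem 1.** *There is a constant $C$, depending only on $n$ and $\alpha$, such that for every atomless $F$, every $\theta\in[0,1]$ and every $N\ge1$,*

$$\mathbb E R\le C\big(N^{-1}+\theta^{1/3}N^{-2/3}\big).$$

## 5 Online Bidding Across Position Auctions

Our algorithm keeps the best-response estimator of Susan et al. It chooses the pacing factor $\gamma=1/(1+\mu)$, where $\mu$ is the budget multiplier, by matching estimated expenditure to the remaining budget. It has no tuning parameters.

**Algorithm 1 (Re-solved Value Pacing).** Set $B_1=\rho T$. In round $t=1,\dots,T$:

1. Set $\rho_t=B_t/(T-t+1)$. If $t=1$ or $B_t<J$, bid $0$ everywhere and go to step 4.
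2. For each platform $j$, compute $\hat\sigma_{j,t}$ and $\hat P_{j,t}$ from all rival bids seen there. Set
$$\hat G_t(\gamma)=\frac1{t-1}\sum_{i<t}\sum_j\hat P_{j,t}(\gamma v_{j,i}),\qquad \gamma_t=\sup\{\gamma\in[0,1]:\hat G_t(\gamma)\le\rho_t\}.$$
3. Bid $\hat\sigma_{j,t}(\gamma_tv_{j,t})$ on platform $j$.
4. Observe the rivals' bids and the total payment $s_t$. Set $B_{t+1}=B_t-s_t$.

**Theorem 2.** *Suppose that each $V_j$ has a density on $[0,1]$ between $1/M$ and $M$, and let $\theta=\max_j\theta_j$. Algorithm 1 never exceeds the budget. For all atomless $F_1,\dots,F_J$ and all $T\ge2$,*

$$\mathrm{Reg}(T)\le C\big(\log T+(\theta T)^{1/3}\big),$$

*where $C$ depends only on $J,\rho,M$, the numbers of rivals and the click-through rates. In particular, the regret is $O(\log T)$ on any collection of GSP, VCG and uniform price platforms.*

The proof is in Appendix A.2. It tracks the fluid value of the remaining budget and charges each round for the best-response loss and for the squared error in the pacing factor. Theorem 1 controls both. The lower bound on the value densities is used only to obtain a local form of strong convexity of the dual, a property that Susan et al. assume.

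## 6 Lower Bounds

In this section $J=1$, the values are uniform on $[0,1]$, and $\rho=1$, so the budget never binds. The strategy may know the value distribution. Proofs are in Appendix A.3.

**Theorem 3.** *There are constants $c,C>0$, depending only on $n$ and $\alpha$, for which the following hold.*

1. *In every format with $\theta T\ge C$, every strategy has regret at least $c(\theta T)^{1/3}$ for some atomless $F$.*
2. *If $k\ge2$ and $c_{ii}=1$ for all $i$, then for every $\theta\in[0,1]$ and $T\ge C$, every strategy has regret at least $c\log T$ for some atomless $F$.*

Thus the minimax regret for the mixture $\theta\cdot\mathrm{GFP}+(1-\theta)\cdot\mathrm{GSP}$ with at least two slots is $\Theta(\log T+(\theta T)^{1/3})$, uniformly in $\theta$.

When the rivals differ, the cost of passing one depends on which one it is. The ratio of their densities then enters the marginal price, and the logarithmic rate is lost.

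**Theorem 4.** *Consider GSP with two rivals and $\alpha=(1,\frac12)$. There are absolute constants $c,C>0$ such that, if $0<\eta\le\frac14$ and $\eta^4T\ge C$, every strategy has regret at least $c(\eta^4T)^{1/3}$ against some pair of independent rivals with bid densities in $[1-2\eta,1+2\eta]$. This holds even if the observed bids are labeled by rival.*

## 7 Conclusion and Future Directions

Against i.i.d. rivals, the polynomial cost of learning in these position auctions comes entirely from the dependence of the price on the advertiser's own bid. GSP has no such dependence, and it admits logarithmic regret despite its irregular best responses.

Several questions remain. We have not optimized the dependence of the constants on the number of rivals or on the gaps between click-through rates. We have no upper bound matching the dependence on $\eta$ in Theorem 4. Our analysis also does not cover an advertiser who sees only her own slot and price.

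## A Appendix

### A.1 Proof of Theorem 1

All norms on polynomials of degree less than $n$ are equivalent. After rescaling, this gives the first fact below for every interval $Q\subseteq[0,1]$. The second is Taylor's formula.

$$|Q|\max_QA\le C\int_QA,\qquad \hat x-x=A(F)(\hat F-F)+O(\varepsilon^2). \tag{3}$$

Fix $\lambda\in(0,\frac12]$, to be chosen later. Define

$$S(b')=\sup_b\Big\{\big|(\hat x-x)(b)-(\hat x-x)(b')\big|-\lambda|x(b)-x(b')|\Big\}\ge0 .$$

**Lemma 2.** *For every fixed $b'$, we have $\mathbb ES(b')\le C/(\lambda N)$.*

*Proof.* Write $e=\hat F-F$, $q=F(b)$, $q'=F(b')$ and $D=|x(b)-x(b')|$. By (3), the first absolute value in $S$ is at most

$$A(q')|e(b)-e(b')|+|A(q)-A(q')|\,\varepsilon+C\varepsilon^2 .$$

Since $A$ is nonnegative and Lipschitz, (3) also gives $A(q')|q-q'|\le CD$ and $|A(q)-A(q')|^2\le CD$. The middle term is therefore at most $\lambda D/2+C\varepsilon^2/\lambda$. Hence, with $\lambda'=c\lambda\le 1$,

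$$S(b')\le C\sup_b\big\{|e(b)-e(b')|-\lambda'|q-q'|\big\}+C\varepsilon^2/\lambda .$$

Treat the two sides of $b'$ separately. Let $W(y)$ be the supremum of $|e(b)-e(b')|$ over the interval on that side where $|q-q'|\le y$. Suppose this interval has mass $y'\le y$ and contains $N'$ samples. Then

$$W(y)\le|N'/N-y'|+(N'/N)\,\varepsilon',$$

where $\varepsilon'$ is the Kolmogorov distance of those samples from their conditional law. The binomial fourth moment and the DKW inequality, applied given $N'$, yield $\mathbb EW(y)^4\le C(y/N)^2$ for $y\ge1/N$.

With $y_l=2^l/(\lambda'^2N)$, the expected supremum is at most

$$\mathbb EW(y_0)+\sum_{l\ge0}\frac{\mathbb EW(y_{l+1})^4}{(\lambda'y_l)^3}\le\frac C{\lambda'N}. \qquad ∎$$

Now fix $w\in[0,1]$ and put $\varphi=w-\psi$. Let $I=I(w)=(b_0,b_1]$ be the interval whose endpoints are $\sigma(w)$ and $\hat\sigma(w)$. Set

$$\bar S(w)=S(0)+S(\sigma(w))+\int_0^1S\,dg .$$

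The point $\sigma(w)$ and the measure $dg$ are deterministic, and $dg$ has mass at most $2L$. Lemma 2 therefore gives $\mathbb E\bar S(w)\le C/(\lambda N)$.

**Step 1: comparing the two objectives.** By Lemma 1, the increment of $h(w,\cdot)$ across a half-open interval $E$ is $\int_E\varphi\,dx-\nu(E)$. The increment of $\hat h(w,\cdot)$ is within $2L\varepsilon\hat x(E)$ of $\int_E\varphi\,d\hat x-\hat\nu(E)$. Since $\hat\sigma(w)$ maximizes $\hat h(w,\cdot)$,

$$r(w)\le\omega+\Big|\int_I\varphi\,d(\hat x-x)\Big|,\qquad \omega:=2L\varepsilon\hat x(I)+|\hat\nu(I)-\nu(I)| . \tag{4}$$

We have $\hat x(I)\le x(I)+C\varepsilon$ and $|\hat x(b)-x(b)|\le\lambda x(b)+S(0)$. So

$$\omega\le C(\varepsilon x(I)+\varepsilon^2)+\lambda\nu(I)+S(0).$$

**Step 2: splitting the marginal utility.** On $[b_0,b_1]$, write $\varphi=f_+-f_-+f_0$, where

$$f_+=\big(w+LF(b_0)-g\big)^+,\qquad f_-=\big(g-w-LF(b_1)\big)^+ .$$

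The remainder $f_0$ equals $LF$ plus the truncation of $w-g$ to $[-LF(b_1),-LF(b_0)]$. Hence $|f_0|\le LF(I)$, and the total variation of $f_0$ is at most $2LF(I)$. Integration by parts and (3) give

$$\Big|\int_If_0\,d(\hat x-x)\Big|\le4LF(I)\sup_{[b_0,b_1]}|\hat x-x|\le C(\varepsilon x(I)+\varepsilon^2).$$

**Step 3: using optimality at both endpoints.** We claim that for $f=f_+$ and for $f=f_-$,

$$\min\Big\{\int_If\,dx,\ \int_If\,d\hat x\Big\}\le\nu(I)+\omega . \tag{5}$$

The function $f_+$ is nonincreasing. It is supported on an initial segment $E$ of $I$, on which $f_+\le\varphi$.

- If $b_0=\sigma(w)$, the increment of $h$ across $E$ is nonpositive. So $\int_I f_+\,dx\le\nu(I)$.
- If $b_0=\hat\sigma(w)$, the increment of $\hat h$ is nonpositive. So $\int_I f_+\,d\hat x\le\hat\nu(I)+2L\varepsilon\hat x(I)$.

The function $f_-$ is nondecreasing. It is supported on a final segment of $I$, on which $f_-\le-\varphi$.

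- If $b_1=\sigma(w)$, the increment of $h$ across that segment is nonnegative. So $\int_I f_-\,dx=0$.
- If $b_1=\hat\sigma(w)$, the same argument gives $\int_I f_-\,d\hat x\le2L\varepsilon\hat x(I)$.

This proves (5).

**Step 4: bounding the monotone parts.** We have

$$f_+\mathbf 1_I=f_+(b_1)\mathbf 1_I+\int_I\mathbf 1_{(b_0,b']}\,(-df_+)(b'),\qquad f_-\mathbf 1_I=f_-(b_0)\mathbf 1_I+\int_I\mathbf 1_{(b',b_1]}\,df_-(b').$$

Both mixing measures are nonnegative and dominated by $dg$, and $f_\pm\le C$. Apply the definition of $S$ at the endpoint $b'$ of each subinterval, and at the endpoint $\sigma(w)$ of $I$. For $f=f_\pm$, this gives

$$\Big|\int_If\,d(\hat x-x)\Big|\le\lambda\int_If\,dx+C\bar S(w).$$

Because $\lambda\le\frac12$, the left side is then at most $2\lambda$ times the minimum in (5), plus $2C\bar S(w)$. Combining this with Steps 1–3, there is $C_1\ge1$ such that

$$r(w)\le C_1\big(\varepsilon x(I)+\varepsilon^2+\lambda\nu(I)+\bar S(w)\big). \tag{6}$$

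**Step 5: averaging over the value.** Let $\delta>0$ and $b_\pm=\sigma(w\pm\delta)$. Let $E$ be the part of $I$ outside $(b_-,b_+]$. If $E$ is nonempty, it lies between $\hat\sigma(w)$ and one of $b_\pm$. Optimality of that bid at the value $w\pm\delta$ gives

$$\delta\,x(E)\le h(w,b_\pm)-h(w,\hat\sigma(w))\le r(w).$$

The increment formula and $|\varphi|\le2L$ then give $\nu(E)\le r(w)+2Lr(w)/\delta$.

A nondecreasing function $\phi$ with values in $[0,a]$ satisfies $\int_0^1[\phi(w+\delta)-\phi(w-\delta)]\,dw\le2a\delta$. Apply this to $x(\sigma(\cdot))$ with $a=1$, and to $\nu((0,\sigma(\cdot)])$ with $a=\theta$. For all $\delta,\delta'>0$, we obtain

$$\int_0^1x(I)\,dw\le2\delta+\frac R\delta,\qquad \int_0^1\nu(I)\,dw\le2\theta\delta'+R+\frac{2LR}{\delta'} . \tag{7}$$

**Step 6: choosing the parameters.** Suppose $\lambda\le1/(4C_1)$. Integrate (6) and use (7) with $\delta=4C_1\varepsilon$ and $\delta'=8LC_1\lambda$. The terms containing $R$ on the right sum to at most $3R/4$. Hence

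$$\mathbb ER\le C\Big(\frac1N+\theta\lambda^2+\frac1{\lambda N}\Big).$$

Take $\lambda=\min\{1/(4C_1),(\theta N)^{-1/3}\}$, which is $1/(4C_1)$ when $\theta=0$. ∎

### A.2 Proof of Theorem 2

A round costs at most $J$, and zero bids cost nothing. So the budget is respected.

**Step 1: the fluid problem.** For $\mu\ge0$ and $\gamma=1/(1+\mu)$, let

$$G(\gamma)=\sum_j\mathbb EP_j(\gamma v_j),\qquad H(\mu)=\frac1\gamma\sum_j\mathbb Eu_j(\gamma v_j),\qquad Z(y)=\min_{\mu\ge0}\{\mu y+H(\mu)\}.$$

Weak duality gives $\mathbb E\,OPT\le TZ(\rho)$, and $0\le Z\le J$. The function $G$ is nondecreasing and at most $J\gamma$. It is continuous because the values have densities. The convex function $H$ has derivative $-G(\gamma)$.

Let $0<\gamma<\gamma'\le1$, and take right-continuous versions of the $P_j$. Using $P_j(y)\le y$,

$$G(\gamma')-G(\gamma)=\sum_j\int\Pr\Big(\frac y{\gamma'}\le v_j<\frac y\gamma\Big)dP_j(y)\ge\frac{\gamma'-\gamma}M\sum_j\int_{(0,\gamma]}P_j\,dP_j\ge\frac{(\gamma'-\gamma)G(\gamma)^2}{2MJ}.$$

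With $\kappa=\rho^2/(32MJ)$, this shows that

$$G(\gamma')-G(\gamma)\ge\kappa(\gamma'-\gamma)\quad\text{whenever }G(\gamma)\ge\rho/4 . \tag{8}$$

For $y\ge\rho/2$, let $\gamma(y)$ solve $G(\gamma)=y$ if $y<G(1)$, and let $\gamma(y)=1$ otherwise. Then $\gamma(y)\ge\gamma_0:=\rho/(2J)$. The multiplier $\mu(y)=1/\gamma(y)-1$ attains $Z(y)$ and is Lipschitz by (8). So for $y,y'\ge\rho/2$,

$$Z(y')\ge Z(y)+\mu(y')(y'-y)\ge Z(y)+\mu(y)(y'-y)-C(y'-y)^2 . \tag{9}$$

**Step 2: estimating the expenditure.** Let $\mathbb E_t$ denote expectation given the rounds before $t$. For $t\ge2$, let $R_{j,t}$ be the integrated loss of $\hat\sigma_{j,t}$, and define

$$\tilde G_t(\gamma)=\sum_j\mathbb E_t\,p_j\big(\hat\sigma_{j,t}(\gamma v_{j,t})\big),\qquad e_t=\sup_{\gamma\in[\gamma_0,1]}\big(|\hat G_t-G|+|\tilde G_t-G|\big).$$

On each platform, $|p(\hat\sigma(w))-P(w)|\le x(I(w))+r(w)$. By (7) and $R\le2$, the right side integrates to at most $C\sqrt R$. The density of $\gamma v_j$ is at most $M/\gamma_0$, so $|\tilde G_t-G|\le C\sum_j\sqrt{R_{j,t}}$.

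Next, (1) gives $\|\hat p-p\|_\infty\le C\varepsilon$. The function $v\mapsto\hat P_{j,t}(\gamma v)$ is monotone with values in $[0,1]$. Its empirical and true means therefore differ by at most the Kolmogorov distance between $V_j$ and the empirical distribution of past values. These two facts bound $|\hat G_t-\tilde G_t|$. By Theorem 1 and the DKW inequality,

$$\mathbb E\Big[e_t^2+\sum_jR_{j,t}\Big]\le C\big(t^{-1}+\theta^{1/3}t^{-2/3}\big). \tag{10}$$

**Step 3: estimating the pacing factor.** Let $\tau$ be the first round with $\rho_t<3\rho/4$ or $T-t<4J/\rho$. For $t<\tau$, we have $B_t\ge J$ and

$$\rho_{t+1}=\rho_t+\frac{\rho_t-s_t}{T-t}\ge\frac\rho2 . \tag{11}$$

Let $2\le t<\tau$. Since $\hat G_t$ is nondecreasing and at most $J\gamma$, we have $\gamma_t>\gamma_0$. By continuity of $G$, we have $G(\gamma_t)\le\rho_t+e_t$, and either $\gamma_t=1$ or $G(\gamma_t)\ge\rho_t-e_t$. Consequently,

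$$|\gamma_t-\gamma(\rho_t)|\le Ce_t,\qquad \mathbb E_ts_t=\tilde G_t(\gamma_t)\le\rho_t+2e_t . \tag{12}$$

The first bound follows from (8) when $e_t\le\rho/2$ and is trivial otherwise. Setting $e_1=0$, the bound $\mathbb E_ts_t\le\rho_t+2e_t$ also holds at $t=1$.

**Step 4: the loss in one round.** Let $2\le t<\tau$ and $\mu_t=\mu(\rho_t)$. On one platform, put $w=\gamma_tv$, $w'=\gamma(\rho_t)v$, $b=\hat\sigma(w)$ and $\delta=|\gamma_t-\gamma(\rho_t)|$. Since $h$ is affine in the value,

$$h(w',b)=2h(w,b)-h(2w-w',b)\ge2u(w)-2r(w)-u(2w-w').$$

As $u$ is convex and $|w-w'|\le\delta$,

$$u(w')-h(w',b)\le2r(w)+\big[u(w+\delta)-2u(w)+u(w-\delta)\big].$$

The bracket integrates over $w\in\mathbb R$ to at most $\delta^2$, because the slopes of $u$ lie in $[0,1]$. Given the past, $w$ has density at most $M/\gamma_0$. Divide by $\gamma(\rho_t)$ and sum over platforms. With $\Pi_t=\sum_jh_j(v_{j,t},b_{j,t})$, we get

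$$H(\mu_t)-\mathbb E_t[\Pi_t-\mu_ts_t]\le C\Big(e_t^2+\sum_jR_{j,t}\Big). \tag{13}$$

At $t=1$, the left side is at most $J$.

**Step 5: telescoping.** Let $Y_t=(T-t+1)Z(\rho_t)$. For $t<\tau$,

$$Y_t-Y_{t+1}\le H(\mu_t)+\mu_ts_t+\frac C{T-t}.$$

If $\rho_t\le J$, this follows from (9) and (11). If $\rho_t>J$, then $\rho_{t+1}>J$, both multipliers vanish, and the left side equals $H(0)$.

Since $\Pi_t\ge-J$ and $Y_\tau\le J(T-\tau+1)$, inequalities (10) and (13) give

$$\mathrm{Reg}(T)\le C\big(\log T+(\theta T)^{1/3}\big)+2J\,\mathbb E[T-\tau+1].$$

**Step 6: bounding the stopping time.** Let $t\le T-4J/\rho$. If $\tau\le t$, then (11) and (12) imply

$$\frac\rho4\le\sum_{i<t}\frac{\mathbf 1\{i<\tau\}(s_i-\mathbb E_is_i)}{T-i}+2\sum_{i<t}\frac{e_i}{T-i}.$$

The terms of the first sum are martingale differences. Markov's inequality for the square gives

$$\Pr(\tau\le t)\le C\sum_{i<t}\frac1{(T-i)^2}+C\,\mathbb E\Big(\sum_{i<t}\frac{e_i}{T-i}\Big)^2 .$$

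Sum over $t$ and use the dual Hardy inequality $\sum_l(\sum_{i\ge l}a_i/i)^2\le4\sum_ia_i^2$. This yields

$$\mathbb E[T-\tau+1]=\sum_{t=1}^T\Pr(\tau\le t)\le C\log T+C\sum_t\mathbb Ee_t^2 .$$

Inequality (10) completes the proof. ∎

### A.3 Proofs of Theorems 3 and 4

**Step 1: reducing bidding to estimation.** Fix intervals $B=[b_1,b_2]$ of bids and $W=[w_1,w_2]\subseteq[0,1]$ of values. Call an instance *admissible* if two conditions hold:

- On $B$, we have $dp=\xi\,dx$ with $\xi$ nondecreasing.
- For $w\in W$, moving a bid to the nearest point of $B$ never lowers $h(w,\cdot)$.

Given its history and random seed, a strategy uses some bid function $b_t(\cdot)$ in round $t$. Define the estimator $\tilde\xi_t(y)=w_1+|\{w\in W:b_t(w)<y\}|$. On an admissible instance,

$$\mathrm{Reg}(T)\ge\frac12\sum_t\int_{\{y\in B:\,\xi(y)\in W\}}\mathbb E\big(\tilde\xi_t(y)-\xi(y)\big)^2\,dx(y). \tag{14}$$

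To see this, note that the loss at a value $w\in W$ is at least

$$\int_B\big[(w-\xi(y))^+-(w-\xi(y))\mathbf 1\{b_t(w)\ge y\}\big]\,dx(y).$$

The integrand is nonnegative. It equals $|w-\xi(y)|$ when exactly one of $b_t(w)<y$ and $w<\xi(y)$ holds. If $\xi(y)\in W$, this happens on a set of values of measure at least $|\tilde\xi_t(y)-\xi(y)|$ lying on one side of $\xi(y)$. Integrating over $w$ proves (14).

**Step 2: a hypercube bound.** We use Assouad's method. Suppose admissible instances are indexed by $s\in\{\pm1\}^{m'}$. Let $E_1,\dots,E_{m'}\subseteq B$ be disjoint sets on which $\xi_s\in W$ and $x_s'\ge\ell$ for all $s$. Suppose that, whenever $s$ and $s'$ differ only in coordinate $i$:

- $|\xi_s-\xi_{s'}|\ge\delta$ on $E_i$;
- the KL divergence between their laws for one round of rival bids is at most $1/(2T)$.

By Pinsker's inequality, the two histories are within total variation $\frac12$. For $y\in E_i$, the two mean squared errors in (14) therefore sum to at least $\delta^2/4$. Averaging over $s$, some instance has

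$$\mathrm{Reg}(T)\ge\frac{T\ell\delta^2}{16}\sum_i|E_i| . \tag{15}$$

Our perturbations use $\chi(y)=\sin(2\pi y)/(2\pi)$ on $[0,1]$, extended by zero. This function is 1-Lipschitz, integrates to zero, and satisfies $|\chi|\ge1/(4\pi)$ on a set of measure $2/3$.

**Step 3: confining the bids.** Let $b_2\le\frac14$. Suppose $F$ has constant density on $[0,b_1]$, a positive density on $B$, and its remaining mass uniform on $[\frac12,1]$. Suppose also that $\frac12\le F(b_1)\le q_2:=F(b_2)\le\frac34$. Where $F'>0$, Lemma 1 gives

$$\xi=\psi+\theta\,\Lambda(F)/F',\qquad \Lambda:=X/A . \tag{16}$$

The function $\Lambda$ is bounded on $[0,1]$, and it is smooth and positive on $[\frac12,\frac34]$.

We claim that the second admissibility condition holds if $w_1\ge C_2b_1$ and $b_2,w_2\le c_2$, for constants depending only on $n$ and $\alpha$.

On $[0,b_1]$, (16) gives $\xi\le C_2b_1$, so utility is nondecreasing there. On $[b_2,\frac12]$, the allocation is constant and the payment is nondecreasing.

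For $b\ge\frac12$, put $q=F(b)$. Both $X(q)$ and $\Phi(q,q_2)$ are at least $\alpha_k\Pr(q_2<U_k\le q)$. This is at least $c(q-q_2)$, because $\beta_k$ is bounded below on $[\frac12,\frac78]$. Write (1) as $p(b)=\int_0^b[\theta X(q)+(1-\theta)\Phi(q,F(y))]\,dy$, and split the integral at $b_2$ and $\frac12$. For small enough $c_2$, we get

$$p(b)-p(b_2)\ge(c/4-Cb_2)(q-q_2)\ge c_2\big(x(b)-x(b_2)\big).$$

This proves the claim.

**Step 4: proof of Theorem 3, part 1.** Fix a small constant $a>0$. Use Step 3 with $B=[a^3,2a^3]$ and $F(a^3)=\frac12$. At the bid $a^3(1+y)$, for $y\in[0,1]$, let the density be $(\theta/a)f_s(y)$, where

$$f_s(y)=\frac1{1+y}+\frac1{8m}\sum_{i=1}^ms_i\,\chi(my-i+1).$$

Then $0.4\le f_s\le1.1$ and $f_s'\le-\frac18$. The mass of $B$ is $\theta a^2\log2$ for every $s$. By (16),

$$\xi_s=\psi_s+a\Lambda(F_s)/f_s .$$

As functions of $y$, the factor $1/f_s$ increases at rate at least $\frac1{10}$, while $F_s$ has slope $O(a^2)$. By part 3 of Lemma 1, $\psi_s$ decreases at rate at most $O(a^2)$. So $\xi_s$ is increasing when $a$ is small. Since $|\psi_s|\le2La^3$ on $B$, the range of $\xi_s$ lies in $W=[a\Lambda(\frac12)/2,\ 3a\Lambda(\frac12)]$. By Step 3, all these instances are admissible once $a$ is small enough. From now on, constants may depend on this fixed $a$.

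Flipping $s_i$ changes $F_s$ by $O(m^{-2})$ uniformly. By (2), the same holds for $\psi_s$. The flip changes $f_s$ by at least $c/m$ on two thirds of the $i$th cell, which we take as $E_i$. Thus we may use $\delta=c/m$ once $m$ exceeds a constant, and $\ell=c\theta$.

Bounding KL by the $\chi^2$ divergence, the divergence per round is at most $C\theta/m^3$. Choose $m=\lceil(2C\theta T)^{1/3}\rceil$, which is large enough when $\theta T$ is large. Then (15) gives regret at least $cT\theta/m^2\ge c(\theta T)^{1/3}$. ∎

**Step 5: proof of Theorem 3, part 2.** When $c_{ii}=1$,

$$\Phi(q,s)=\sum_{i\le k}\alpha_i\binom n{i-1}(1-q)^{i-1}\big(q^{n-i+1}-s^{n-i+1}\big).$$

It follows that $D(q):=K(q,q)=\sum_i\alpha_i\beta_i(q)/A(q)\ge1$. We have $D(0)=1$ and $D(1)=\alpha_1/(\alpha_1-\alpha_2)>1$, so $D$ is a nonconstant rational function. Choose a closed interval $Q\subseteq[\frac12,\frac23]$ of positive length on which $D'$ does not vanish.

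Fix a small constant $a>0$. If $\theta>a^3$, part 1 already gives the claim for large $T$. So assume $\theta\le a^3$.

Use Step 3 with $B=[a^2,2a]$, density $a$ on $B$, and $F(a^2)=\zeta\in Q$. The kernel $K$ is smooth for $q\ge\frac12$. For $y\in B$, formulas (2) and (16) give

$$\xi_\zeta(y)=yD(\zeta)+O(a^2),\qquad \partial_y\xi_\zeta=D(\zeta)+O(a^2),\qquad \partial_\zeta\xi_\zeta=yD'(\zeta)+O(a^2).$$

For small $a$, these instances are admissible with $W=[a/2,3La]$. For $y\in[a,2a]$, we have $\xi_\zeta(y)\in W$ and $x'(y)\ge c$. Moreover, $\partial_\zeta\xi_\zeta(y)$ has constant sign and absolute value at least $c$.

A bid is informative about $\zeta$ only through which of the three intervals contains it. The Fisher information $\mathcal I_t(\zeta)$ of the history before round $t$ is therefore at most $Ct$.

Give $\zeta$ a fixed smooth prior $\pi$ on $Q$ that vanishes at the endpoints and has finite Fisher information $\mathcal I(\pi)$. The van Trees inequality (Gill and Levit 1995) gives

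$$\mathbb E\big(\tilde\xi_t(y)-\xi_\zeta(y)\big)^2\ge\frac{\big(\mathbb E\,\partial_\zeta\xi_\zeta(y)\big)^2}{\mathbb E\,\mathcal I_t(\zeta)+\mathcal I(\pi)}\ge\frac ct .$$

By (14), the regret averaged over $\pi$ is at least $c\log T$. ∎

**Step 6: proof of Theorem 4.** Let the two rivals have densities $1+d$ and $1-d$, where $\int_0^1d=0$. Write $F_1,F_2$ for their distribution functions. Then $x(b)=(F_1(b)+F_2(b))/2=b$, and

$$p(b)=\int_0^by\,d(F_1F_2)(y)+\frac{1-F_2(b)}2\int_0^by\,dF_1(y)+\frac{1-F_1(b)}2\int_0^by\,dF_2(y).$$

Differentiating gives

$$\xi(b)=b+\frac{b^2}2-d(b)D(b),\qquad D(b):=\int_0^b(b-y)\,d(y)\,dy .$$

Let $m\ge\eta^{-2}$ be a large multiple of 4, and set

$$d_s(b)=\eta(1-2b)+\frac1{2\eta m}\sum_{m/4<i\le m/2}s_i\,\chi(mb-i+1).$$

Then $|d_s|\le2\eta$, $|d_s'|\le2\eta+1/(2\eta)$, $|D_s|\le\eta$ and $|D_s'|\le2\eta$. Hence $|(d_sD_s)'|\le\frac12+6\eta^2<1$, and $\xi_s$ is increasing. The instances are admissible with $B=W=[0,1]$, and $\xi_s([\frac14,\frac12])\subseteq W$.

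Each bump integrates to zero, so the bumps change $D_s$ by at most $1/(\eta m^2)\le\eta/m$. The unperturbed value is $\eta(b^2/2-b^3/3)$. Thus $D_s\ge\eta/50$ on $[\frac14,\frac12]$ when $m\ge200$.

Flipping $s_i$ changes $d_s$ by at least $c/(\eta m)$ on two thirds of the $i$th cell. On that set, it changes $\xi_s$ by at least $c/m-C/m^2$. The divergence per round is at most $C/(\eta^2m^3)$.

Take $m$ to be the smallest multiple of 4 above $(2CT/\eta^2)^{1/3}$. When $\eta^4T$ is large, this $m$ exceeds both $\eta^{-2}$ and the required constants. Applying (15) with $\ell=1$ and $\delta=c/m$ gives regret at least $cT/m^2\ge c(\eta^4T)^{1/3}$. ∎
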